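# The Approximation Ratio of Reverse Greedy for Metric *k*-median Is Logarithmic in the Largest Optimal Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reverse greedy repeatedly deletes the center whose removal is cheapest, until k centers remain. Chrobak, Kenyon and Young bounded its ratio for metric k-median by 2H_{n−k}. We prove that the ratio is at most 4 ln Δ + 14, where Δ is the size of the largest optimal cluster, and that the order ln Δ cannot be improved.

For a start from m uniform samples, conditioned on the sample meeting every optimal cluster (an event assumed to have probability at least 1/2), the worst-case expected ratio is Θ(ln(2+mΔ/n)). So the O(ln ln k) ratio announced by Wang and Zhang holds, and is tight, when the optimal clusters have equal sizes. It fails for every fixed balance parameter α<1, where the true order is ln k.

We also obtain constant ratios with exactly k centers in two cases: from a filtered uniform sample when the optimal clusters have comparable sizes, and from 2k adaptive samples when they have comparable costs. The deterministic bounds extend to k-means with the logarithm squared.

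**Keywords:** k-median, k-means, reverse greedy, random sampling, approximation ratio.

## 1. INTRODUCTION

In the metric k-median problem we are given a set P of n points with a metric d. Several points may share a location. The task is to choose a set R of k centers that minimizes cost(R) = Σ_{x∈P} d(x,R). We write OPT for the optimal cost. A fixed optimal solution has clusters C_1,…,C_k, with sizes n_i and costs c_i, and Δ = max n_i. The input is *α-balanced* if every n_i is at least αn/k. We put ln⁺z = max(0, ln z), with ln⁺0 = 0.

The problem is NP-hard, and many constant-factor algorithms are known. Local search gives 3+ε [3]. A ratio of 2+ε was reached in [4], and a recent preprint [5] gives 1+2/e+ε. Mettu and Plaxton [6] obtained a constant ratio for all k at once with nested solutions. Uniform sampling on balanced inputs was studied in [9, 10].

Reverse greedy starts from a set S of candidates. It repeatedly deletes the candidate whose removal raises the cost least, and stops when k remain. Fiat asked whether it has a constant ratio for S=P. Chrobak, Kenyon and Young [2] showed that the ratio lies between Ω(ln n/ln ln n) and 2H_{n−k}, where H_j is the j-th harmonic number. They charge 2·OPT/(j−k) to the deletion made when j centers remain, so the last k deletions alone are charged about 2 ln k·OPT. Later applications [7, 8] avoid this charge by stopping with more than k centers.

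Wang and Zhang [1] proposed to start from m = (2+√3)(k/α) ln 2k uniform samples, and announced an expected ratio of O(ln(ln k/α)) on α-balanced inputs. The sum in the proof of their Theorem 7 ends at 2/(k+1) and so leaves out the last k deletions. This leaves open whether any property of the optimal clusters can make those deletions cheap.

We show that small clusters do, and so do evenly distributed costs. For every S and every σ>0, the output R* satisfies

$$\mathrm{cost}(R^*)\le \mathrm{cost}(S)+13\,\mathrm{OPT}+\sigma\sum_{f\in S}r_f+4\sum_i c_i\ln^+\frac{n_i}{\sigma},\tag{1}$$

where r_f is the distance from f to the optimal centers. If OPT>0, it also satisfies

$$\mathrm{cost}(R^*)\le \mathrm{cost}(S)+10\,\mathrm{OPT}+4\sum_i c_i\ln^+\frac{(|S|-k)\,c_i}{\mathrm{OPT}}.\tag{2}$$

These inequalities need no separation between clusters, no bound on the dimension and no extra centers. For S=P, inequality (1) is an analogue of the set-size bound for greedy set cover [11].

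The main new step is Lemma 2. For each optimal center, take the price of the last deletion that removes its nearest candidate. The lemma shows that these k prices sum to at most 2·OPT. The analysis of [2] gives that bound for each price separately.

Section 2 proves (1) and (2). Section 3 determines the ratio of the algorithm of [1]. Section 4 gives two starting sets that lead to constant ratios, and Section 5 treats k-means.

## 2. AN O(LN Δ)-APPROXIMATION BOUND

Let O={o_1,…,o_k} be the optimal centers and let r_x=d(x,O). The proofs in this section also allow O to lie outside P. The set S⊆P may contain repeated points, and |S|≥k. The algorithm may break ties arbitrarily.

Let R_t be the set of centers just before the t-th deletion, for 1≤t≤|S|−k. That deletion removes f_t and raises the cost by τ_t, which we call its *price*. Thus

$$\mathrm{cost}(R^*)=\mathrm{cost}(S)+\sum_t\tau_t .$$

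Let ν_t(z) be the member of R_t nearest to z, with ties resolved by one fixed order on S. We say that ν_t(x) *serves* x at step t. The *gap* of x is

$$g_t(x)=d\bigl(x,R_t\setminus\{\nu_t(x)\}\bigr)-d(x,R_t).$$

The *loss* of a center is the increase in cost that its deletion would cause. It equals the sum of the gaps of the points it serves.

As long as a center remains, it keeps all the points it serves, and their gaps do not decrease. Hence τ_1≤τ_2≤…. By the greedy rule, every member of R_t has loss at least τ_t.

We call ν_t(o_i) the *representative* of C_i at step t, and write Q_t for the set of representatives. The cluster C_i is *settled* at step t if its representative belongs to R*. A settled cluster stays settled. Define

$$T_i=\max\{\tau_t: C_i\text{ is unsettled at step }t\},$$

with T_i=0 if there is no such step.

**Lemma 1:** For z∈C_i we have d(z,ν_t(o_i)) ≤ d(z,R_t)+2r_z. If f=ν_t(x) is not in Q_t, then g_t(x) ≤ 2 min(r_x,r_f).

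**Proof:** The first statement is the projection inequality of [2]:

$$d(z,\nu_t(o_i))\le r_z+d(o_i,R_t)\le 2r_z+d(z,R_t).$$

Suppose f∉Q_t, so that deleting f leaves all representatives in place. Taking z=x gives g_t(x)≤2r_x. Taking z=f shows that some representative lies within 2r_f of f, which gives g_t(x)≤2r_f. ∎

**Lemma 2:** Σ_i T_i ≤ 2·OPT.

**Proof:** For q∈R*, let t(q) be the last step at which q∉Q_t, and put T′_q=τ_{t(q)}. If there is no such step, put T′_q=0.

Fix τ≥0, and suppose that u>0 clusters have T_i>τ. Let t be the first step with τ_t>τ. These u clusters are all unsettled at step t. Every member of R*∩Q_t represents a settled cluster, so |R*∩Q_t|≤k−u. Since |R*|=k, at least u members q of R* lie outside Q_t, and each of them has T′_q≥τ_t>τ. Therefore

$$|\{i:T_i>\tau\}|\le|\{q\in R^*:T'_q>\tau\}|.$$

Integrating over τ gives Σ_i T_i ≤ Σ_q T′_q.

When t(q) exists, let X_q be the set of points served by q at step t(q). The loss of q at that step is at least T′_q, so Lemma 1 gives T′_q ≤ 2Σ_{x∈X_q} r_x. The center q is never deleted, so it still serves all of X_q at the end. Hence the sets X_q are pairwise disjoint, although they were defined at different steps. Summing over q proves the lemma. ∎

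Let b_t be the part of τ_t paid by points whose clusters are settled at step t.

**Lemma 3:** Σ_t b_t ≤ 2·OPT.

**Proof:** Suppose C_i is first settled at step t. Its representative survives, so Lemma 1 gives d(x,R*) ≤ d(x,R_t)+2r_x for x∈C_i. From step t on, the points of C_i therefore pay at most 2c_i in total. ∎

**Lemma 4:** Choose a number θ_f≥0 for every deleted center f. Let φ(τ) be the largest r_f among deleted centers with θ_f<τ, and let φ(τ)=0 if there are none. Then

$$\mathrm{cost}(R^*)\le \mathrm{cost}(S)+6\,\mathrm{OPT}+\sum_{f\in S\setminus R^*}\theta_f+4\sum_i\sum_{x\in C_i}\int_0^{T_i}\frac{\min(r_x,\varphi(\tau))}{\tau}\,d\tau .$$

**Proof:** Put A(τ) = {t : max(2b_t, θ_{f_t}) < τ < τ_t}. Then

$$\sum_t\tau_t\le 2\sum_t b_t+\sum_t\theta_{f_t}+\int_0^\infty|A(\tau)|\,d\tau.\tag{3}$$

Fix τ with A(τ) nonempty, and let j be the first step with τ_j>τ. Every t∈A(τ) satisfies t≥j, so f_t∈R_j. Every cluster that is unsettled at step j has T_i>τ. We split A(τ) into two parts.

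*Case f_t∈Q_j.* Since f_t∉R*, it represents an unsettled cluster. There are at most |{i : T_i>τ}| such indices t.

*Case f_t∉Q_j.* The loss of f_t at step j exceeds τ. Consider the points of settled clusters that f_t serves at step j. At step t their clusters are still settled, f_t still serves them, and their gaps are no smaller. So at step j they contribute at most b_t<τ/2 to the loss. The points of unsettled clusters therefore contribute more than τ/2. By Lemma 1, each such point x contributes at most 2 min(r_x,φ(τ)).

Each point is served by one center at step j, so

$$|A(\tau)|\le|\{i:T_i>\tau\}|+\frac4\tau\sum_{i:T_i>\tau}\ \sum_{x\in C_i}\min(r_x,\varphi(\tau)).$$

Substitute this in (3) and apply Lemmas 2 and 3. ∎

**Theorem 5:** Inequality (1) holds for every σ>0, and (2) holds whenever OPT>0. In particular, reverse greedy started from P satisfies

$$\mathrm{cost}(R^*)\le\sum_i c_i\,(14+4\ln^+ n_i)\le(14+4\ln\Delta)\,\mathrm{OPT}.$$

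**Proof:** We use ln⁺(yz) ≤ ln⁺y+ln⁺z and r ln⁺(a/r) ≤ a/e. Points with r_x=0 and clusters with c_i=0 contribute nothing to the integrals and are omitted.

For (1), take θ_f=σr_f, so that φ(τ)≤τ/σ. For x∈C_i,

$$\int_0^{T_i}\frac{\min(r_x,\tau/\sigma)}{\tau}\,d\tau\le r_x+r_x\ln^+\frac{T_i}{\sigma r_x}\le r_x+r_x\ln^+\frac{n_i}{\sigma}+\frac{T_i}{e\,n_i}.$$

Sum over x and apply Lemmas 4 and 2. The coefficient of OPT is 6+4+8/e<13.

For (2), we may assume |S|>k. Take θ_f=λ:=OPT/(|S|−k). Then Σθ_f=OPT, and φ(τ)=0 for τ≤λ. The integrals belonging to C_i sum to at most

$$c_i\ln^+\frac{T_i}{\lambda}\le c_i\ln^+\frac{c_i}{\lambda}+\frac{T_i}{e}.$$

The coefficient of OPT is now 6+1+8/e<10.

The last statement is (1) with S=P and σ=1. ∎

## 3. THE RATIO AFTER UNIFORM SAMPLING

Let S consist of m≥k independent uniform draws from P, and let H be the event that S meets every optimal cluster. Outside H the ratio can be arbitrarily large, so we condition on H, as in [1]. On an α-balanced input, Pr[H] ≥ 1−k·e^{−mα/k}. This is at least 1/2 once m ≥ (k/α) ln 2k.

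**Theorem 6:** If Pr[H]≥1/2, then

$$E[\mathrm{cost}(R^*)\mid H]\le 17\,\mathrm{OPT}+4\sum_i c_i\ln^+\frac{m\,n_i}{n}.$$

**Proof:** Given H, the first draw that falls in C_i is uniform in C_i. By the triangle inequality, it serves C_i at expected cost at most 2c_i. Thus E[cost(S) | H] ≤ 2·OPT, which is Theorem 2 of [1].

Take σ=n/m. The nonnegative quantity σΣ_{f∈S} r_f has mean OPT, so its mean given H is at most 2·OPT. Now apply (1). ∎

For the matching lower bound we need an instance whose behavior does not depend on the details of the sample. Like the instance of [2], ours is built on a tree. Here, however, the same points keep different levels of the tree from being deleted at different times. The discussion in Section 4 of [2] points in this direction.

Fix L≥2. Take a complete 16-ary tree whose leaves are at level 1 and whose root is at level L. It has at most 16^L nodes. Put U=2L(L+1)16^L. There are two kinds of locations, and each location has a *height* h.

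1) Each *node* of level j has height j and holds L+1 points.

2) For each leaf ℓ, each s∈{1,…,L} and each residue a modulo s, there are 2^{L−s}U *clients* of type s. Each client is a separate location of height s holding one point. It is *attached* to the root, and to every node on the path from ℓ to the root whose level is congruent to a modulo s.

For distinct locations y and z, put d(y,z)=max(h(y),h(z)) if they form an attached pair, and d(y,z)=h(y)+h(z) otherwise. This is a metric, because any three distinct locations satisfy d(y,z) ≤ h(y)+h(z) ≤ d(y,w)+d(w,z).

Let M=16^{L−1}2^L U. There are s2^{−s}M clients of type s, so the instance has at most 3M ≤ 2^{10L} points.

**Lemma 7:** Run reverse greedy on this instance with k=1, from any set that contains every node location. However ties are broken, it ends at the root, and its ratio is at least L/18.

**Proof:** Repeated candidates have loss zero and all others have positive loss, so repetitions are removed first.

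Suppose next that all nodes and some client locations are present. A client of type s is attached to a node of level at most s, at distance s. Every other client is farther from it than that. So a client location serves only itself and has loss at most L, while every node has loss at least L+1. All client locations are therefore deleted before any node.

Now let 1≤i<L, and suppose that the current centers are all nodes above level i together with at least one node of level i. We show that the next deletion is at level i. Write M_i=16^{i−1}2^L U.

*Let v have level i.* Every client of type s has an attached node above level i within distance i+s. If the client is not attached to v, its distance to v is i+s, so it pays nothing when v is deleted. If it is attached to v, it pays at most s, and there are 2^{−s}M_i such clients of type s. The points held by nodes pay at most 2L(L+1)16^L=U in total. The loss of v is thus at most

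$$M_i\sum_{s\ge1}s2^{-s}+U\le 3M_i.$$

*Let v have level j>i.* Put s=j−i+1. Consider the clients of type s and residue j mod s whose leaf lies below v. They are at distance j from v. Their attached nodes below level j have level at most i−1 and have been deleted. Their attached nodes above level j are at distance at least j+1. The remaining unattached nodes are at distance at least s+i=j+1. Each of these clients therefore has gap at least 1, and the loss of v is at least

$$16^{j-1}2^{L-s}U=\tfrac12\,8^{\,j-i}M_i\ge 4M_i.$$

So the levels are deleted in increasing order, and the root is left. The clients of type 1 alone then cost LM/2. A center at a leaf costs at most MΣ_s s(s+1)2^{−s}+U ≤ 9M. ∎

**Theorem 8:** Let π_1≥…≥π_k be positive rationals with sum 1, and suppose that L=⌊log_2(mπ_1)/12⌋ is at least 2. There is an input whose optimal clusters have sizes π_1n,…,π_kn such that, with probability at least 1−16^L e^{−4^L}, reverse greedy from m uniform samples has ratio at least L/18.

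Also, for every k and every L≥2, there is an input with Δ≤2^{10L} on which reverse greedy from P has ratio at least L/18.

**Proof:** The first group of points is the instance above, with every point repeated the same number of times so that the group has π_1n points. This is possible for a suitable n, and it multiplies all losses by a common factor. For i≥2, group i consists of π_in points at one location. Distinct groups are at distance Z from each other.

For large Z, the groups are the optimal clusters. If the sample misses a group, the ratio exceeds L/18. Otherwise reverse greedy ends with one center in each group, and its deletions within the first group form a run of reverse greedy on that group alone.

A given node is missed by the sample with probability at most exp(−mπ_1 2^{−10L}) ≤ e^{−4^L}. A union bound over the nodes and Lemma 7 give the first statement.

For the second statement, use no repetition and let each other group be a single point. ∎

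Together, Theorems 6 and 8 show that the worst-case conditional expected ratio is Θ(ln(2+mΔ/n)). For the sample size of [1], this has two consequences.

- If α=1, then Δ=n/k and the ratio is Θ(ln ln k). The upper bound O(ln ln k) persists as long as 1/α and kΔ/n are polylogarithmic in k.
- If α<1 is fixed, one cluster may hold a constant fraction of P, and the worst-case ratio is Θ(ln k). Theorem 7 of [1] is therefore false as stated.

## 4. IMPROVED ALGORITHMS

On equal clusters, the factor ln ln k appears because a sample that meets every cluster puts about ln k points in each. We remove the surplus with the standard greedy construction of a density net [12]. The input is α-balanced, α is known, and 0<ε<1.

1) Draw m=⌈2(k/α) ln(k/ε)⌉ uniform points and discard repetitions. Put w=⌈αn/(2k)⌉.

2) For each sampled point x, let B(x) consist of the w points of P nearest to x. Let ρ(x) be the largest distance from x to a point of B(x).

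3) Start with S empty and scan the sample in nondecreasing order of ρ. Add x to S if d(x,S)>2ρ(x).

4) If |S|≤k, return S. Otherwise run reverse greedy from S.

We first bound the running time. The sets B(f) for f∈S are disjoint, so |S|≤2k/α. Steps 1 to 3 take O(mn) time, using linear-time selection. In Step 4, each point sorts S once and keeps pointers to its two nearest remaining centers. All losses can then be recomputed in O(n) amortized time per deletion. The total is O(n(k/α) ln(2k/(αε))).

**Theorem 9:** On an α-balanced input, with probability at least 1−ε, the returned solution costs at most

$$\Bigl(39+4\ln\frac{k\Delta}{\alpha n}\Bigr)\mathrm{OPT}.$$

The ratio is thus constant when α is constant and Δ=O(n/k).

**Proof:** Let a_i=c_i/n_i, and call {x∈C_i : r_x≤2a_i} the *core* of C_i. By Markov's inequality it has at least n_i/2 points, and hence at least w. The sample meets every core with probability at least 1−k·e^{−mα/(2k)} ≥ 1−ε. Assume that it does.

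A sampled point x in the core of C_i has ρ(x)≤4a_i. By Step 3, there is q_i∈S with ρ(q_i)≤4a_i and d(x,q_i)≤8a_i. Thus d(o_i,q_i)≤10a_i, and cost(S)≤11·OPT. This settles the case |S|≤k.

Next let f∈S and y∈B(f)∩C_i. We claim that ρ(f)≤r_y+10a_i. Otherwise ρ(f)>ρ(q_i), so q_i was added before f was scanned, and

$$d(f,q_i)\le\rho(f)+r_y+10a_i<2\rho(f).$$

This contradicts Step 3.

It follows that r_f ≤ ρ(f)+r_y ≤ 2r_y+10a_i. Summing over the disjoint sets B(f) gives wΣ_{f∈S} r_f ≤ 12·OPT. Inequality (1) with σ=w now bounds the ratio by 36+4 ln(Δ/w). Finally, Δ/w ≤ 2kΔ/(αn) and 4 ln 2<3. ∎

The second algorithm needs no assumption on cluster sizes. In D^p-sampling [13], the first point is uniform, and each further point x is drawn with probability proportional to d(x,S)^p. Wei [14] proved that for each p≥1, in any metric space, 2k draws give

$$E\sum_{x\in P}d(x,S)^p\le A_p\min_{|O|=k}\sum_{x\in P}d(x,O)^p,\tag{4}$$

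where A_p depends only on p. Sampling stops early if the cost reaches zero.

**Theorem 10:** Suppose OPT>0. Draw 2k points by D¹-sampling and reduce them to k by reverse greedy. The expected ratio is at most

$$A_1+10+4\sum_i\frac{c_i}{\mathrm{OPT}}\ln^+\frac{k\,c_i}{\mathrm{OPT}}.$$

If every c_i is at most β·OPT/k, this is at most A_1+10+4 ln β.

**Proof:** Take expectations in (2), and use |S|−k≤k and (4). ∎

## 5. EXTENSION TO *k*-MEANS

Fix p≥1. In this section cost(R)=Σ_x d(x,R)^p, and OPT, c_i, gaps and deletions all refer to this objective. We keep r_x=d(x,O). The case p=2 is k-means. Constants denoted by K depend only on p.

**Theorem 11:** For every σ>0,

$$\mathrm{cost}(R^*)\le K\Bigl(\mathrm{cost}(S)+\mathrm{OPT}+\sigma\sum_{f\in S}r_f^p+\sum_i c_i\bigl(\ln^+\tfrac{n_i}{\sigma}\bigr)^p\Bigr).$$

If OPT>0, then also

$$\mathrm{cost}(R^*)\le K\Bigl(\mathrm{cost}(S)+\mathrm{OPT}+\sum_i c_i\bigl(\ln^+\tfrac{(|S|-k)c_i}{\mathrm{OPT}}\bigr)^p\Bigr).$$

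For S=P and Δ≥2, the worst-case ratio over inputs whose optimal clusters have size at most Δ is Θ((ln Δ)^p).

**Proof:** We may assume |S|>k. Put

$$D_x=d(x,R^*),\qquad \gamma_x(y)=(D_x+2y)^p-D_x^p,\qquad G=\sum_x\gamma_x(r_x).$$

Since d(x,R_t)≤D_x, convexity shows that increasing d(x,R_t) by 2y raises the cost of x by at most γ_x(y). The proofs of Lemmas 1 to 4 therefore hold with γ_x(min(r_x,r_f)) as the bound on gaps and with G in place of 2·OPT. They give ΣT_i≤G and

$$\mathrm{cost}(R^*)\le \mathrm{cost}(S)+3G+\sum_f\theta_f+2\sum_i\sum_{x\in C_i}\int_0^{T_i}\frac{\gamma_x(\min(r_x,\varphi(\tau)))}{\tau}\,d\tau.\tag{5}$$

As before, we omit points with r_x=0.

For the first bound, take θ_f=σr_f^p, so that φ(τ)≤(τ/σ)^{1/p}. Convexity gives γ_x(y) ≤ (y/r_x)γ_x(r_x) for y≤r_x. Hence the integral for x∈C_i is at most z_xγ_x(r_x), where

$$z_x=p+\ln^+\frac{n_i}{\sigma}+\ln^+\frac{T_i}{n_ir_x^p}.$$

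For the second bound, take θ_f=λ=OPT/(|S|−k). The same estimate holds with z_x=1+ln⁺(c_i/λ)+ln⁺(T_i/c_i).

In either case, let Λ be the sum over i in the claimed bound. Since (ln⁺y)^p=O(y), we have

$$\sum_x(z_xr_x)^p\le K_1(\mathrm{OPT}+\Lambda+G).$$

For z≥1 and η>0, Young's inequality gives a constant J_η, depending only on p and η, such that

$$z\gamma_x(r_x)\le 2p\,zr_x(D_x+2r_x)^{p-1}\le\eta D_x^p+J_\eta(zr_x)^p.\tag{6}$$

Applying (6) in (5) with η=1/8 yields

$$\tfrac34\,\mathrm{cost}(R^*)\le \mathrm{cost}(S)+\sum_f\theta_f+K_2(\mathrm{OPT}+\Lambda+G).$$

Applying (6) again with z=1 and η=1/(4K_2) gives K_2G ≤ cost(R*)/4+K_3·OPT. Both upper bounds follow.

For the lower bound, let κ=Σ_{s≥1} s(s+1)^{p−1}2^{−s}. In the construction of Section 3, use an integer branching factor B>4(κ+1), put ω=⌈L^p⌉+1 points at each node, and let U=⌈(2L)^p⌉ωB^L. Client locations have loss at most L^p<ω, so they are again deleted before any node.

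Put M_i=B^{i−1}2^L U, and note that

$$(i+s)^p-i^p\le p\,i^{p-1}s(s+1)^{p-1},\qquad (j+1)^p-j^p\ge p\,i^{p-1}\quad(j>i).$$

In the proof of Lemma 7, a node of level i now has loss at most (κ+1)p·i^{p−1}M_i. A higher node has loss at least (B/4)p·i^{p−1}M_i, which is larger. So the run ends at the root, with cost at least L^pM_L/2. A leaf has cost O(M_L), and the instance has 2^{O(L)} points. Adding k−1 distant points completes the proof. ∎

Combining the second bound with (4) gives a guarantee for pruned k-means++. Draw 2k centers by k-means++ and reduce them to k by reverse greedy. If no optimal cluster carries more than a β/k share of the optimal cost, the expected ratio is O(1+ln²β). Plain k-means++ has no such guarantee, since the Ω(ln k) instances of [13] consist of k congruent clusters.

## CONCLUSION

The logarithm in the ratio of reverse greedy depends on the individual optimal clusters. Beyond the cost of the starting set, the algorithm loses only O(OPT) when the clusters have bounded size, or when it starts from O(k) candidates and the optimal cost is evenly spread. This determines the order of the ratio for the randomized algorithm of [1], and shows that its balance assumption must also limit the largest cluster.

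These results concern reverse greedy and do not improve the best approximation ratio for k-median in general. The constant ratios of Section 4 require their stated assumptions on cluster sizes or costs, and we have not optimized the numerical constants.
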